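\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\val}{\mathsf{val}}
\newcommand{\pval}{\mathsf{pval}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LW}{\mathsf{LW}}
\newcommand{\poa}{\mathsf{PoA}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Efficiency of Competitive Auction Formats for Value Maximizers:\\
An Exact Characterization and a Tight Composition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study what an efficiency guarantee for ROI-constrained value maximizers implies when its proof is unknown. Our results hold for \emph{competitive} auction formats, in which an uncontested bidder can win for free and competition can dissipate the bidders' surplus. These include GSP, VCG and the generalized first-price auction. In Bayesian models they include every format with positive price of anarchy that lets an uncontested bidder win for free, rations a bounded supply among arbitrarily many bidders, and has equilibria under Pareto priors.

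We show that the price of anarchy of a competitive format is determined exactly by a single-auction tradeoff between proxy value and payment. It follows that guarantees compose. A market that mixes any number of competitive formats has price of anarchy at least $1/(1/\rho_1+1/\rho_2-1)$, where $\rho_1$ and $\rho_2$ are the guarantees of the two worst formats. Guarantees also transfer. A competitive format that guarantees $\rho$ for value maximizers guarantees $\rho$ for utility maximizers, and $\rho/(2-\rho)$ in liquid welfare for mixed populations with budgets. The composition and mixed-population bounds are tight, and composition can fail completely without competitiveness.
\end{abstract}

\section{Introduction}

Online advertising is sold through several auction formats at once. A single campaign may buy search ads in generalized second-price (GSP) auctions, feed ads in VCG auctions, and display ads in first-price auctions. It is typically run by an autobidder, which maximizes total value subject to one return-on-investment (ROI) constraint. That constraint couples the auctions, because money saved in one can pay for overbidding in another.

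The efficiency of such {\em value maximizers} has mostly been studied one format at a time. The price of anarchy (PoA) is $1/2$ for second-price auctions without underbidding~\citep{abm}, and also $1/2$ for first-price auctions~\citep{lmp,fpa}. \citet{gsp} showed that it can approach $0$ for GSP, although GSP has a constant PoA for {\em utility maximizers} who do not overbid~\citep{cara}. Their analysis finds the tradeoff between a proxy for value and the payment in each auction, and then aggregates these tradeoffs. They suggest that the method should extend to other formats. Their bound also has a notable feature: its worst case combines two auctions, possibly with different slot layouts, one that is bad for value and one that is bad for payment.

This raises three questions. Can a value--payment tradeoff always find the true PoA? How much worse can a mixture of formats be than its parts? And are value maximizers always a harder case than utility maximizers, as GSP suggests? We answer these questions {\em using only the PoA of each format, without looking at its allocation and payment rules}.

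\subsection{Our Results}

A format is any set of auctions. It is convenient to measure a format $\cF$ by its {\em loss} $L(\cF)=1/\poa(\cF)-1$, so that a PoA of $1/2$ is a loss of $1$. We call a format {\em competitive} if an uncontested bidder can win for free, and if in some auction bidders who are nearly utility maximizers pay their full value and supply nearly all the revenue (Section~\ref{sec:prelim}). For competitive formats we prove the following.
\begin{itemize}
\item {\bf The tradeoff method is complete} (Theorem~\ref{thm:main}). The loss is at most $\ell$ if and only if a certain single-auction inequality with constant $\ell$ holds between lost welfare, proxy value and payment. In a simplified form, $1/\poa$ is within a factor of $2$ of the factor by which single auctions can violate a weighted core inequality (Corollary~\ref{cor:core}).
\item {\bf Only the two worst formats matter} (Theorem~\ref{thm:compose}). A market that mixes any number of formats has loss at most the sum of the two largest losses. For example, every mixture of competitive formats with PoA $1/2$ has PoA at least $1/3$.
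\item {\bf Value maximizers are the hard case} (Theorem~\ref{thm:transfer}). A format with loss $L$ has loss at most $L$ for utility maximizers. It has loss at most $2L$, in liquid welfare, for any mixture of value maximizers, utility maximizers and intermediate types, with or without budgets.
\end{itemize}

GSP, VCG and the generalized first-price auction are competitive, both with complete information and in Bayesian models. In Bayesian models, competition is moreover {\em forced by efficiency} (Theorem~\ref{thm:forced}). Suppose a format lets an uncontested bidder win for free, rations a bounded supply among arbitrarily many bidders, and has equilibria under Pareto priors. If its PoA is positive, then it is competitive. This requires no monotonicity, anonymity, truthfulness or smoothness.

The bounds $L_1+L_2$ and $2L$ are tight for all positive losses, as we show with purpose-built formats. GSP combined with a first-price auction that gives a bid credit comes within an additive $1+o(1)$ of the first bound (Theorem~\ref{thm:tight}). Some hypothesis is necessary: there are two formats with PoA at least $1/2$, one of them not competitive, whose mixture has arbitrarily small PoA (Theorem~\ref{thm:fail}).

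Throughout, values add across auctions, bids may be randomized, and constraints hold in expectation. We consider Nash and Bayes--Nash equilibria, and make no claim about coarse correlated equilibria.

\subsection{Further Related Work}

The standard route to composition is the smoothness framework of \citet{rough} and \citet{st}; see also the value and revenue covering of \citet{hht}. \citet{cb} extend smoothness to simultaneous first-price auctions with heterogeneous autobidders, and \citet{kst} use it for budgeted bidders in formats that include GSP. \citet{robust} give a general sufficient condition for position auctions with reserves and boosts. All of these results start from an inequality about a single auction and derive a PoA bound. We start from the PoA bound and derive the inequality. Sharper constants are known for particular formats. For instance, the first-price auction has PoA about $0.457$ for mixed populations~\citep{fpa,cb}, where our general bound gives $1/3$.

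In other settings, \citet{rough} proves that smoothness is tight for congestion games, and \citet{nr} use duality to identify the equilibria for which it is tight in general games. Our use of cyclic copies and of minimax is in that spirit. That a constrained bidder acts as a utility maximizer with scaled values is well known~\citep{abm,bab}. Theorem~\ref{thm:forced} rests on the payment identity of \citet{myerson}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Auctions and formats.}
An {\em auction} has finitely many {\em seats}, indexed by $k$. Each seat chooses an action, and a possibly randomized rule selects an outcome and a nonnegative payment for each seat. Every seat has an action with which it never pays. A valuation is a bounded nonnegative function of the outcome, and the valuations available to a seat are closed under multiplication by nonnegative numbers. All maps are assumed measurable. A {\em format} is a set of auctions.

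For example, a position auction has slots with discount factors $d_1\ge\dots\ge d_s>0$, and a seat with value $v$ per click values slot $r$ at $vd_r$. A seat may abstain or submit a nonnegative bid, and slots are assigned in order of bids. Each winner pays per click the next bid (GSP), her own bid (generalized first price), or the VCG price. The corresponding format contains this auction for every number of seats.

\paragraph{Information.}
Each seat observes a signal that determines its valuation, and a strategy maps the signal to a distribution over actions. We fix one of three models: signals are constant ({\em complete information}), independent across seats, or arbitrarily correlated. We call the last two {\em Bayesian}. Hypotheses and conclusions always refer to the same model. We write $\val_k$ and $p_k$ for the expected value and payment of seat $k$, and $\opt$ for the expected maximum of the total value over outcomes. We assume that $\opt$ is finite, and consider only strategies and deviations with finite expected payment.

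\paragraph{Markets and value maximizers.}
A {\em market} of format $\cF$ is a finite list of auctions from $\cF$, with repetitions allowed. Each has a signal distribution and a positive weight (its traffic), and signals are independent across auctions. Every seat belongs to a bidder, and no bidder holds two seats in the same auction. Let $V_i$ and $P_i$ be the weighted sums of $\val_k$ and $p_k$ over the seats of bidder $i$. Let $V=\sum_iV_i$ and $P=\sum_iP_i$, and let $\OPT$ be the weighted sum of $\opt$ over auctions. A value maximizer chooses strategies for all her seats to
\[
\text{maximize } V_i \qquad\text{subject to}\qquad P_i\le V_i .
\]
Unless stated otherwise, an {\em equilibrium} is a profile in which every bidder solves this problem. The markets of \citet{gsp} are complete-information GSP markets with unit weights, in which every bidder has a seat in every auction.

\paragraph{The price of anarchy and the loss.}
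We define $\poa(\cF)$ as the infimum of $V/\OPT$ over all markets of format $\cF$ with $\OPT>0$ and all their equilibria. The loss $L(\cF)=1/\poa(\cF)-1$ is then the least $L\in[0,\infty]$ for which
\[
\OPT-V\le L\cdot V
\]
holds in every equilibrium. A market that mixes several formats is a market of their union.

\paragraph{Competitive formats.}
A format $\cF$ is {\em competitive} if it has the following two properties.
\begin{itemize}
\item[(C1)] It contains a one-seat auction in which, for some nonzero valuation, the seat can obtain a most valuable outcome without paying.
\item[(C2)] For every $\delta\in(0,1)$ it contains an auction with a signal distribution, a strategy profile and a set $S$ of seats such that:
\begin{itemize}
\item each $k\in S$ has $\val_k=p_k$, and its strategy maximizes $\val_k-c_kp_k$ for some $c_k\in[1-\delta,1]$;
\item $\sum_{k\in S}p_k>0$ and $\sum_{k\notin S}p_k\le\delta\sum_{k\in S}p_k$.
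\end{itemize}
\end{itemize}
Both properties ask only that one such situation exist. In particular, every superset of a competitive format is competitive.

\section{The Analysis at a Glance}

\paragraph{Why a guarantee does not compose by itself.}
Take an equilibrium of a mixed market and keep only the auctions of one format. The result is usually not an equilibrium. Some bidders now pay more than they receive, because they were subsidized elsewhere. Others have money left over, because they were spending it elsewhere. The guarantee of the format therefore says nothing about these auctions. Known analyses avoid the problem by proving an inequality for every auction separately, but a PoA bound does not come with such an inequality.

\paragraph{Our approach.}
We repair the restricted market using auctions of the same format. In equilibrium, each bidder maximizes value minus $c$ times payment for some multiplier $c\in[0,1]$. A bidder with a deficit receives a free item, as provided by (C1). A bidder with a surplus is sent to the auction of (C2), where she converts it into value at nearly her own marginal rate. After the repair her total value is, in the limit, the larger of her payment and a {\em proxy value} determined by $c$. The repaired market is in equilibrium, so the guarantee applies.

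Since this works for every weighted collection of auctions, the minimax theorem produces one tradeoff between proxy value and payment that is valid in every single auction. To aggregate formats, we note that a bidder's proxy values and her payments each sum to at most her value. Each sum is charged at the rate of one format, so at most two formats matter.

\section{Characterizing the Contribution of an Individual Auction}

We begin with the standard multiplier description of best responses.

\begin{lemma}
\label{lem:mult}
Fix a market, a strategy profile and a bidder $i$.
\begin{enumerate}
\item[(i)] If no deviation strictly increases both $V_i$ and $V_i-P_i$, then her strategy maximizes $V_i-c_iP_i$ for some $c_i\in[0,1]$.
\item[(ii)] If she is a best-responding value maximizer, there is such a $c_i$ with $c_i(V_i-P_i)=0$.
\item[(iii)] Conversely, suppose she maximizes $V_i-c_iP_i$ with $c_i\in[0,1)$, $P_i\le V_i$ and $c_i(V_i-P_i)=0$. Then she is a best-responding value maximizer.
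\end{enumerate}
\end{lemma}
\begin{proof}
The set $K$ of pairs (value, value minus payment) that she can achieve is convex, because she can randomize. Let $y_0=V_i-P_i$ in case (i), and $y_0=0$ in case (ii). Then $K$ is disjoint from the open quadrant $\{(x,y):x>V_i,\ y>y_0\}$. A separating line has a nonnegative normal, which we write as $(1-c_i,c_i)$. Hence
\[
(1-c_i)x+c_iy\le(1-c_i)V_i+c_iy_0\qquad\text{for all }(x,y)\in K.
\]
The left side is value minus $c_i$ times payment, which proves (i). In case (ii), substituting her current point gives $c_i(V_i-P_i)\le0$, so equality holds and (ii) follows. For (iii), a deviation with $P_i'\le V_i'$ satisfies
$(1-c_i)V_i'\le V_i'-c_iP_i'\le V_i-c_iP_i=(1-c_i)V_i$.
\end{proof}

By additivity, a bidder maximizes $V_i-c_iP_i$ exactly when she maximizes $\val_k-c_ip_k$ in each of her seats. This motivates the main definition.

A {\em snapshot} of $\cF$ is one auction of $\cF$, with a signal distribution, a strategy profile and multipliers $c_k\in[0,1)$, such that every seat $k$ maximizes $\val_k-c_kp_k$. No ROI constraint is imposed. A seat with zero valuation and multiplier $0$ may play any strategy. The {\em proxy value} of seat $k$ is
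\[
\pval_k=\frac{\val_k-c_kp_k}{1-c_k}.
\]
It is nonnegative, because the seat has an action that never pays.

\begin{theorem}
\label{thm:main}
Let $\cF$ be competitive and let $\ell\in[0,\infty)$. Then $L(\cF)\le\ell$ if and only if there is a function $\theta:[0,1)\to[0,1]$ such that every snapshot of $\cF$ satisfies
\begin{equation}
\label{eq:cert}
\opt-\sum_k\val_k\ \le\ \ell\sum_k\Big(\theta(c_k)\,\pval_k+\big(1-\theta(c_k)\big)\,p_k\Big).
\end{equation}
The ``if'' direction holds for every format.
\end{theorem}

It may help to see how this contains the tradeoffs of \citet{gsp}. Their proxy value is the value a seat would obtain by bidding truthfully. That deviation pays at most its value, so its value is at most $\pval_k$. A tradeoff of their kind thus gives $\opt\le A\sum_k\pval_k+B\sum_kp_k$ with $A,B\ge1$. Since $\val_k=(1-c_k)\pval_k+c_kp_k$, this is \eqref{eq:cert} with $\ell=A+B-1$ and $\theta(c)=(A-1+c)/\ell$. The theorem says that once $\theta$ may be any function, the method reaches the exact PoA of every competitive format.

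The proof uses two lemmas about {\em portfolios}, which are finite lists of snapshots with positive weights. For a portfolio, $\OPT$ and $V$ are weighted sums as in a market. We write $V^c$, $P^c$ and $\Pi^c$ for the weighted sums of value, payment and proxy value over all seats with multiplier $c$. A portfolio is {\em balanced} if $V^0\ge P^0$ and $V^c=P^c$ for every $c>0$.

\begin{lemma}
\label{lem:sym}
If $L=L(\cF)$ is finite, then every balanced portfolio of $\cF$ satisfies $\OPT-V\le L\cdot V$.
\end{lemma}
\begin{proof}
Let $N$ be the largest number of seats in a snapshot of the portfolio, and number the seats of each snapshot from $1$. For each multiplier $c$ that occurs, create $N$ bidders $(c,h)$ with $h\in\mathbb{Z}_N$. Make $N$ independent copies of every snapshot, indexed by $\mathbb{Z}_N$, with the same weight and strategies. In copy $h$, give seat $k$ to bidder $(c_k,k+h)$.

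No bidder holds two seats in one auction. Bidder $(c,h)$ holds exactly one copy of each seat with multiplier $c$, so she receives $V^c$ and pays $P^c$. By Lemma~\ref{lem:mult}(iii), the resulting market is in equilibrium. Its welfare and optimal welfare are $N\cdot V$ and $N\cdot\OPT$.
\end{proof}

\begin{lemma}
\label{lem:repair}
If $\cF$ is competitive and $L=L(\cF)$ is finite, then every portfolio of $\cF$ satisfies
\[
\OPT-V\le L\sum_c\max\{\Pi^c,P^c\}.
\]
\end{lemma}
\begin{proof}
Observe that
\begin{equation}
\label{eq:pi}
\Pi^c=V^c+\frac{c}{1-c}\,(V^c-P^c).
\end{equation}
So $\max\{\Pi^c,P^c\}$ equals $\Pi^c$ if $V^c\ge P^c$, and equals $P^c$ otherwise. We will add snapshots until the portfolio is balanced. Adding a snapshot never decreases $\OPT-V$.

\paragraph{Spending surpluses.}
Choose $\delta$ so that $1-\delta$ exceeds every multiplier in the portfolio, and take the auction given by (C2). In it, let
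\[
Q=\sum_{k\in S}p_k,\qquad W=\sum_{k\in S}\val_k/c_k .
\]
Then $0<Q\le W\le Q/(1-\delta)$.

For each $c>0$ with $V^c>P^c$, modify this auction as follows, keeping its signals and strategies. Multiply the valuation of each $k\in S$ by $c/c_k$ and give that seat multiplier $c$. Give all other seats zero valuation and multiplier $0$. The objective of each $k\in S$ has only been multiplied by $c/c_k$, so this is a snapshot. Its seats in $S$ receive $cW$ in total and pay $Q>cW$. Add it with weight
\[
\omega_c=\frac{V^c-P^c}{Q-cW}.
\]
The seats with multiplier $c$ now have equal total value and payment. As $\delta\to0$ we have $W/Q\to1$, so their total value $V^c+\omega_ccW$ tends to $\Pi^c$ by \eqref{eq:pi}. The seats with multiplier $0$ gain no value, and their payment grows by at most $\delta\sum_c\omega_cQ$, which tends to $0$.

\paragraph{Covering deficits.}
The auction of (C1), with the seat taking its best outcome for free, is a snapshot for every multiplier. For each $c\ge0$ whose seats now pay more than they receive, add this snapshot with multiplier $c$ and with the weight that exactly covers the deficit.

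The portfolio is now balanced, and its total value tends to $\sum_c\max\{\Pi^c,P^c\}$ as $\delta\to0$. Apply Lemma~\ref{lem:sym} and take the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $L(\cF)\le\ell$. For a snapshot $j$, let $g_j(\theta)$ be the right side of \eqref{eq:cert} minus the left side. This is an affine function of finitely many coordinates of $\theta$.

Take finitely many snapshots and a probability vector $\omega$ on them. Those of positive weight form a portfolio. Maximizing over each coordinate $\theta(c)\in[0,1]$ separately gives
\[
\max_\theta\sum_j\omega_jg_j(\theta)=\ell\sum_c\max\{\Pi^c,P^c\}-(\OPT-V),
\]
which is nonnegative by Lemma~\ref{lem:repair}. By the minimax theorem, a single $\theta$ satisfies $g_j(\theta)\ge0$ for all of these finitely many snapshots. The sets $\{\theta:g_j(\theta)\ge0\}$ are closed subsets of $[0,1]^{[0,1)}$, which is compact in the product topology. They have the finite intersection property, so they have a common point. This is the required $\theta$.

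Conversely, suppose \eqref{eq:cert} holds. Take an equilibrium, with multipliers $c_i$ from Lemma~\ref{lem:mult}(ii), and fix $t\in(0,1)$. Multiply all valuations by $t$, and give the seats of bidder $i$ multiplier $tc_i<1$. Every auction becomes a snapshot, and $\OPT-V$ is multiplied by $t$. In terms of the original $V_i$ and $P_i$, the total proxy value and total payment of bidder $i$ are
\begin{equation}
\label{eq:totals}
\frac{t(V_i-c_iP_i)}{1-tc_i}=\frac{t(1-c_i)}{1-tc_i}\,V_i\le V_i
\qquad\text{and}\qquad P_i\le V_i .
\end{equation}
All her seats have the same value of $\theta$. Summing \eqref{eq:cert} over auctions with their weights therefore gives $t(\OPT-V)\le\ell V$. Let $t\to1$.
\end{proof}

\section{Aggregating Across Formats and Bidder Types}

With Theorem~\ref{thm:main} in hand, formats can be combined without inspecting them.

\begin{theorem}
\label{thm:compose}
Let $\cF_1,\dots,\cF_q$, with $q\ge2$, be competitive formats with losses $L_1\ge L_2\ge\dots\ge L_q$. Then
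\[
L(\cF_1\cup\dots\cup\cF_q)\le L_1+L_2 .
\]
\end{theorem}
\begin{proof}
We may assume that $L_1$ is finite. Let $\theta_f$ be the function that Theorem~\ref{thm:main} provides for $\cF_f$ with $\ell=L_f$. For $c\in[0,1)$, define
\[
A(c)=\max_fL_f\,\theta_f(c),\qquad B(c)=\max_fL_f\,\big(1-\theta_f(c)\big).
\]
If one format $f$ attains both maxima, then $A(c)+B(c)=L_f$. Otherwise $A(c)+B(c)$ is at most the sum of the losses of two different formats. In both cases $A(c)+B(c)\le L_1+L_2$.

Proxy values and payments are nonnegative, so every snapshot of the union satisfies
\[
\opt-\sum_k\val_k\le\sum_k\big(A(c_k)\,\pval_k+B(c_k)\,p_k\big).
\]
Scale an equilibrium by $t\in(0,1)$ as in the previous proof. Summing over auctions and using \eqref{eq:totals} gives
\[
t(\OPT-V)\le\sum_i\big(A(tc_i)+B(tc_i)\big)V_i\le(L_1+L_2)V.
\]
Let $t\to1$.
\end{proof}

We next change the bidders. A {\em hybrid bidder} has a parameter $\sigma_i\in[0,1]$ and a budget $B_i\in(0,\infty]$. She maximizes $V_i-\sigma_iP_i$ subject to $P_i\le\min\{V_i,B_i\}$. With no budget, $\sigma_i=0$ gives a value maximizer and $\sigma_i=1$ gives a utility maximizer. The {\em liquid welfare} is $\LW=\sum_i\min\{V_i,B_i\}$. Its optimum $\LW^*$ is taken over all randomized rules that choose outcomes as a function of the signals.

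\begin{theorem}
\label{thm:transfer}
Let $\cF$ be competitive with finite loss $L$, and consider any market of format $\cF$.
\begin{enumerate}
\item[(a)] Every equilibrium of utility maximizers satisfies $\OPT\le(1+L)\,V$.
\item[(b)] Every equilibrium of hybrid bidders satisfies $\LW^*\le(1+2L)\,\LW$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Utilities are nonnegative, so $0\le P\le V$. Multiply all valuations by $t\in(0,1)$ and give every seat multiplier $t$. The result is a portfolio with total proxy value $t(V-P)/(1-t)$. Lemma~\ref{lem:repair}, after division by $t$, gives
\[
\OPT-V\le L\max\Big\{\frac{V-P}{1-t},\ \frac{P}{t}\Big\}.
\]
If $V=0$, the right side vanishes. Otherwise let $t$ tend to $P/V$ within $(0,1)$. The maximum then tends to $V$.

(b) Let $I=\{i:V_i<B_i\}$. A bidder $i\in I$ has $P_i<B_i$. If some deviation strictly increased both $V_i$ and $V_i-P_i$, she could play it with small probability. This would respect both constraints and increase her objective $(1-\sigma_i)V_i+\sigma_i(V_i-P_i)$. Hence Lemma~\ref{lem:mult}(i) gives her a multiplier $c_i\in[0,1]$.

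Halve the valuations of each $i\in I$ and give her seats multiplier $c_i/2$. Give all other seats zero valuation and multiplier $0$. Every auction is now a snapshot. A bidder $i\in I$ has total proxy value $(V_i-c_iP_i)/(2-c_i)\le V_i$ and pays at most $V_i$. A bidder $i\notin I$ has proxy value $0$ and pays at most $B_i$. So for every bidder, both totals are at most her contribution to $\LW$.

Consider any rule for choosing outcomes, and let $O_i$ be the value it gives bidder $i$ under the original valuations. The modified market has optimal welfare at least $\frac12\sum_{i\in I}O_i$, and its welfare is $\frac12\sum_{i\in I}V_i$. Summing \eqref{eq:cert} with $\ell=L$ gives $\frac12\sum_{i\in I}(O_i-V_i)\le L\cdot\LW$. Therefore
\[
\sum_i\min\{O_i,B_i\}\le\sum_{i\in I}O_i+\sum_{i\notin I}B_i\le\LW+2L\cdot\LW. \qedhere
\]
\end{proof}

A union of competitive formats is competitive, so the two theorems can be combined. Hybrid bidders in any mixture of competitive formats have loss at most $2(L_1+L_2)$ in liquid welfare.

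\paragraph{A simpler characterization.}
At the cost of a factor of $2$, we can dispense with the function $\theta$. Consider all profiles in single auctions of $\cF$ in which each seat $k$ maximizes $u_k=\val_k-c_kp_k$ for some $c_k\in[0,1]$. Let $\kappa(\cF)\in[0,\infty]$ be the least $\kappa$ such that all of them satisfy
\begin{equation}
\label{eq:core}
\opt\le\kappa\Big(\sum_ku_k+\sum_kp_k\Big).
\end{equation}

\begin{corollary}
\label{cor:core}
If $\cF$ is competitive with loss $L$, then $(1+L)/2\le\kappa(\cF)\le1+2L$.
\end{corollary}
\begin{proof}
For the first inequality, assume $\kappa=\kappa(\cF)$ is finite. Summing \eqref{eq:core} over the auctions of an equilibrium gives $\OPT\le\kappa\sum_i(V_i-c_iP_i+P_i)\le2\kappa V$.

For the second, assume $L$ is finite, take a profile as above, and halve all valuations and multipliers. This is a snapshot with proxy values $u_k/(2-c_k)\le u_k$. Then \eqref{eq:cert} gives $\frac12(\opt-\sum_k\val_k)\le L\sum_k(u_k+p_k)$, in terms of the original valuations. It remains to note that $\val_k\le u_k+p_k$.
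\end{proof}

To interpret \eqref{eq:core}, let a set $S$ of seats be best-responding utility maximizers, and let the other seats have zero valuation and behave arbitrarily. Then \eqref{eq:core} says that the utility of $S$ plus the revenue is at least a $1/\kappa$ fraction of the welfare that $S$ and the seller could create together. This is an approximate version of the core constraint~\citep{dm}. It isolates what goes wrong in GSP. A bidder with value $1$ who faces one enormous bid is content to bid $0$ and take the second slot. Nobody pays, so $\kappa\ge d_1/d_2$.

\paragraph{Restrictions on bids.}
Some guarantees, such as the one for VCG, apply only to equilibria without underbidding. Suppose each seat is given a set of acceptable actions for each valuation. Assume that this set can only grow when the valuation is scaled down, and that every action is acceptable for the zero valuation. Theorems~\ref{thm:main}--\ref{thm:transfer} and Corollary~\ref{cor:core} remain true when all equilibria, snapshots and profiles, including those in (C1) and (C2), must use acceptable actions. Deviations stay unrestricted. Indeed, the proofs never change a strategy and never scale a valuation up.

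\section{Which Formats Are Competitive}

Property (C1) holds for the usual auctions without reserve prices. We now show that (C2) is easy to check for standard formats, and that in Bayesian models it follows from efficiency.

Call $\cF$ {\em crowded} if there is a constant $D$ such that, for infinitely many $N$, it contains an $N$-seat auction with valuations $\phi_1,\dots,\phi_N$ satisfying
\[
\sup_o\phi_k(o)=1\ \text{ for every seat }k,\qquad \sum_k\phi_k(o)\le D\ \text{ for every outcome }o .
\]
Every format that sells a fixed set of slots to any number of bidders is crowded, whatever its rules, with $D=\sum_rd_r/d_1$. For $\gamma>1$, the {\em Pareto market} of such an auction consists of that auction alone, with a different bidder in each seat. Seat $k$ has signal $t_k$ and valuation $t_k\phi_k$, where the $t_k$ are independent and $\Pr[t_k>z]=z^{-\gamma}$ for $z\ge1$.

\begin{theorem}
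\label{thm:forced}
\begin{enumerate}
\item[(a)] In every information model and for all discount factors, GSP, VCG and the generalized first-price auction are competitive. VCG remains competitive when underbidding is excluded.
\item[(b)] In either Bayesian model, let $\cF$ be a crowded format that satisfies (C1) and whose Pareto markets have equilibria. If $\poa(\cF)>0$, then $\cF$ is competitive.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A lone bidder obtains the top slot for free by bidding $0$, and in VCG also by bidding her value. For (C2), let $s+1$ seats have value $1$ and bid $1$. Every winner pays $1$ per click, and no deviation wins a slot at a lower price. Take $S$ to be all seats, with $c_k=1$.

(b) Fix $\delta\in(0,1)$ and let $\gamma=4/\delta^2$. Take an equilibrium of the Pareto market with $N$ seats, and multipliers $c_k$ from Lemma~\ref{lem:mult}(ii). Let $x_k(t)$ be the expectation of $\phi_k$ given $t_k=t$. Define
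\[
U_k(t)=\sup_a\big(t\cdot\bE[\phi_k\mid a]-c_k\cdot\bE[\text{payment of }k\mid a]\big).
\]
Here $a$ ranges over her actions with finite expected payment, and expectations are taken against the others' strategies. By independence, these expectations do not depend on $t$.

The function $U_k$ is convex, and it is the supremum of countably many of the affine functions in its definition. Her strategy therefore attains $U_k(t)$ for almost every $t$. Otherwise, switching to one fixed action on a set of positive probability would improve $V_k-c_kP_k$. It follows that $U_k'(t)=x_k(t)$ almost everywhere. Since $t_k$ has density $\gamma z^{-\gamma-1}$,
\[
V_k-c_kP_k=\bE[U_k(t_k)]=U_k(1)+\int_1^\infty x_k(z)\,z^{-\gamma}\,dz=U_k(1)+\frac{V_k}{\gamma}.
\]
Payments are nonnegative, so $U_k(1)\le U_k(t)/t\le x_k(t)$ for almost every $t\ge1$. Hence $\sum_kU_k(1)\le\sum_k\bE[x_k(t_k)]\le D$. Using $c_kP_k=c_kV_k$, we obtain
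\[
\sum_k(1-c_k)V_k\le D+V/\gamma .
\]

We now use efficiency. We have $V\ge\poa(\cF)\cdot\bE[\max_kt_k]$, which tends to infinity with $N$. Choose $N$ so large that $D\le V/\gamma$. Then $\sum_k(1-c_k)V_k\le\delta^2V/2$. Let $S=\{k:c_k\ge1-\delta\}$. It follows that
\[
\sum_{k\notin S}P_k\le\sum_{k\notin S}V_k\le\delta V/2 .
\]
Each $k\in S$ has $c_k>0$, and hence $P_k=V_k$. So $\sum_{k\in S}P_k\ge V/2>0$, and (C2) holds.
\end{proof}

\section{Tightness of the Bounds}

As in \citet{gsp}, tightness is meant in the worst-in-class sense: for given losses, we exhibit formats on which the bounds cannot be improved. The results of this section hold in all three information models.

In the {\em first-price auction with credit} $b\ge1$, the score of one favored seat is $b$ times its bid, and every other score equals the bid. The highest score wins the item, ties go to the favored seat, and the winner pays her bid. The format contains this auction for every number of seats.

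\begin{theorem}
\label{thm:tight}
\begin{enumerate}
\item[(a)] For all $L_1\ge L_2>0$ and $\eps\in(0,L_1)$, there are competitive formats with losses $L_1$ and $L_2$ whose union has loss at least $L_1+L_2-\eps$.
\item[(b)] For all $L>0$, there is a competitive format with loss $L$ in which one value maximizer and one utility maximizer have an equilibrium with $\OPT=(1+2L)V>0$.
\item[(c)] Let $a,b\ge1$ and $s\ge2$. GSP with the $s$ discount factors $(a,1,\dots,1)$ has loss at most $a+\frac1{s-1}$, and the first-price auction with credit $b$ has loss at most $b$. Both are competitive, and their union has loss at least $a+b-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two kinds of auctions. In both, the outcome is a quantity $z\in[0,1]$, which a {\em buyer} with value $v$ values at $vz$.

In the {\em giveaway} $G(a)$, with $a\ge0$, the buyer is alone and receives $1/(1+a)$ for free. The welfare lost is $a$ times her value, and $G(0)$ satisfies (C1).

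The {\em toll auction} $T(x,y)$, with $x\in[0,1)$ and $y>0$, also has a {\em gatekeeper}, whose valuation is always zero. The gatekeeper opens or closes a gate, and the buyer simultaneously accepts or refuses a toll.
\begin{itemize}
\item If the gate is open, then $z=1$ and nobody pays.
\item If it is closed and the buyer accepts, then $z=1$ and the buyer pays $1-x$.
\item If it is closed and the buyer refuses, then $z=x$ and the gatekeeper pays $y$.
\end{itemize}
Let $E$ be the last event. If the buyer is optimizing with multiplier $c$, then
\begin{equation}
\label{eq:refuse}
v\le c\quad\text{almost surely on }E,
\end{equation}
since otherwise she would gain by accepting whenever $v>c$. The auction $T(0,y)$ satisfies (C2): close the gate, let a buyer with $v=1$ accept, and let $S$ consist of the buyer.

\paragraph{Proof of (a).}
For $a\ge0$ and $b>0$, let $\cF(a,b)=\{G(0),G(a),T(0,1/b)\}$. This format is competitive, and we claim that its loss is $a+b$. In equilibrium, by \eqref{eq:refuse}, a toll auction loses at most $\Pr[E]$, which is $b$ times the gatekeeper's expected payment. So $\OPT-V\le aV+bP\le(a+b)V$.

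For the lower bound, let bidder $1$ have value $(1+a)/b$ in $G(a)$ and close the gate in $T(0,1/b)$. Let bidder $2$ be the buyer there, with value $v<1$, and let her refuse. Bidder $1$ receives $1/b$, which is the most she can get, and pays $1/b$. Bidder $2$ cannot accept with positive probability without violating her constraint. This is an equilibrium with $(\OPT-V)/V=a+bv$, and the claim follows as $v\to1$.

The formats $\cF(L_1-\eps,\eps)$ and $\cF(0,L_2)$ have losses $L_1$ and $L_2$, and their union contains $\cF(L_1-\eps,L_2)$.

\paragraph{Proof of (b).}
Let $x=1/(1+4L)$, so that $1-x=4Lx$. Let $\cF=\cF(0,L)\cup\{T(x,x)\}$. Its loss is at least $L$ by the claim above. For the upper bound we verify \eqref{eq:cert} with $\ell=L$, $\theta(0)=0$, and $\theta(c)=1$ for $c>0$.

Consider a snapshot of a toll auction that loses welfare. The gatekeeper pays, so she has multiplier $0$. By \eqref{eq:refuse}, the buyer has multiplier $c>0$. The right side of \eqref{eq:cert} is thus $L$ times the sum of the gatekeeper's payment and the buyer's proxy value. In $T(0,1/L)$ the payment alone suffices, as above. In $T(x,x)$ the gatekeeper pays $x\Pr[E]$. The buyer could always refuse, so her proxy value is at least $x\,\bE[v\mathbf{1}_E]/(1-c)$. On $E$ we have $v\le c<1$, and therefore
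\[
(1-x)v=4Lxv\le\frac{Lx}{1-v}=L\Big(x+\frac{xv}{1-v}\Big)\le L\Big(x+\frac{xv}{1-c}\Big).
\]
Taking expectations on $E$ gives \eqref{eq:cert}. Nothing is lost in $G(0)$, so $L(\cF)=L$.

Now let a value maximizer have value $x$ in $G(0)$ and close the gate in $T(x,x)$. Let the buyer be a utility maximizer with $v=1$. She is indifferent, and we let her refuse. This is an equilibrium with $V=2x$ and $\OPT=1+x=(1+2L)V$.

\paragraph{Proof of (c).}
In both formats, truthful bidding satisfies the ROI constraint. So in equilibrium, the values that the bidders would obtain by unilaterally bidding truthfully sum to at most $V$.

In GSP, fix the values and bids, and let $\beta$ be the $s$-th highest bid, or $0$ if there is none. A seat that bids truthfully either wins a slot, and so obtains at least $1/a$ of its share of the optimum, or has value at most $\beta$. Seats of the second kind contribute at most $(a+s-1)\beta$ to the optimum, and the revenue is at least $(a+s-2)\beta$. Hence $\OPT\le aV+(1+\frac1{s-1})P$, which gives the stated loss.

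In the auction with credit, the seat with the highest value $v$ either wins by bidding truthfully or faces a score of at least $v$. In the second case the revenue is at least $v/b$. Hence $\OPT\le V+bP$. This format is competitive by the argument of Theorem~\ref{thm:forced}(a), with the favored seat abstaining in (C2).

For the union, fix $\eta\in(0,1)$ and use one auction of each kind. In GSP, bidder $1$ has value $(1-\eta)/b$ and bids $0$, while bidder $2$ has value $0$ and bids $1/(\eta b)$. Bidder $1$ takes the second slot and nobody pays. In the first-price auction, bidder $1$ holds the favored seat, has value $\eta/b$ and bids $1/b$. Bidder $3$ has value $1$, bids $1$ and loses the tie.

Bidder $1$ maximizes $V_1-\eta P_1$ in both auctions and has $V_1=P_1=1/b$, so Lemma~\ref{lem:mult}(iii) applies. Bidder $2$ has nothing to gain, and bidder $3$ can win only by paying more than her value. This is an equilibrium with $\OPT/V=a(1-\eta)+b$. Let $\eta\to0$.
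\end{proof}

Finally, we show that (C2) cannot be dropped from Theorem~\ref{thm:compose}.

\begin{theorem}
\label{thm:fail}
For every $m\ge2$, there is a format that satisfies (C1) and has loss at most $1$, but whose union with the first-price auction has loss at least $m/2$.
\end{theorem}
\begin{proof}
The format consists of $G(0)$ and the following variant of the toll auction. The buyer chooses $z\in[0,1]$. If the gate is open, she receives quantity $1$ and nobody pays. If it is closed, she receives $z$ and pays $z^m$, and the gatekeeper pays $z^{m-1}$.

Take an equilibrium of this format. We claim that when a gate is closed, the lost welfare $v(1-z)$ is almost surely at most the gatekeeper's payment. Let the buyer be bidder $i$, with multiplier $c$. If $c=0$, she chooses $z=1$ whenever $v>0$, and nothing is lost.

Suppose $c>0$. Almost surely when the gate is closed, $z$ maximizes $vz-cz^m$. So $v\ge cmz^{m-1}$, with equality if $z<1$. Her value in each such seat is then at least $cm$ times her payment. As a gatekeeper she pays nothing, because $c>0$. Thus $cmP_i\le V_i=P_i$, and either $V_i=0$ or $cm\le1$. In the first case $v=0$ almost surely when the gate is closed, since $v>0$ implies $z>0$. In the second case $z<1$ implies $v\le z^{m-1}$. This proves the claim, and hence $\OPT-V\le P\le V$.

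The first-price auction is the case $b=1$ of Theorem~\ref{thm:tight}(c). It has loss at most $1$ and is competitive, so the union is competitive. Let $L$ be the loss of the union, which we may assume finite. For $z\in(0,1)$, consider the snapshot in which the gatekeeper has multiplier $0$ and closes the gate, while the buyer has multiplier $1/2$, has value $\frac m2z^{m-1}$, and chooses $z$. The buyer pays $z^m$ and has proxy value $(m-1)z^m$. Lemma~\ref{lem:repair} gives
\[
\tfrac m2\,z^{m-1}(1-z)\le L\big(z^{m-1}+(m-1)z^m\big).
\]
Dividing by $z^{m-1}$ and letting $z\to0$ yields $L\ge m/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2019)]{abm}
G.~Aggarwal, A.~Badanidiyuru, and A.~Mehta. Autobidding with constraints. In \emph{WINE}, 2019.

\bibitem[Babaioff et~al.(2021)]{bab}
M.~Babaioff, R.~Cole, J.~Hartline, N.~Immorlica, and B.~Lucier. Non-quasi-linear agents in quasi-linear mechanisms. In \emph{ITCS}, 2021. arXiv:2012.02893.

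\bibitem[Balseiro et~al.(2021)]{robust}
S.~Balseiro, Y.~Deng, J.~Mao, V.~Mirrokni, and S.~Zuo. Robust auction design in the auto-bidding world. In \emph{NeurIPS}, 2021. arXiv:2111.02468.

\bibitem[Caragiannis et~al.(2015)]{cara}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, M.~Kyropoulou, B.~Lucier, R.~Paes Leme, and \'E.~Tardos. Bounding the inefficiency of outcomes in generalized second price auctions. \emph{Journal of Economic Theory}, 156, 2015.

\bibitem[Colini-Baldeschi et~al.(2025)]{cb}
R.~Colini-Baldeschi, S.~Klumper, T.~Kroll, S.~Leonardi, G.~Sch\"afer, and A.~Tsikiridis. Optimal type-dependent liquid welfare guarantees for autobidding agents with budgets. arXiv:2506.20908, 2025.

\bibitem[Day and Milgrom(2008)]{dm}
R.~Day and P.~Milgrom. Core-selecting package auctions. \emph{International Journal of Game Theory}, 36, 2008.

\bibitem[Deng et~al.(2023)]{gsp}
Y.~Deng, M.~Mahdian, J.~Mao, V.~Mirrokni, H.~Zhang, and S.~Zuo. Efficiency of the generalized second-price auction for value maximizers. arXiv:2310.03105, 2023.

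\bibitem[Deng et~al.(2024)]{fpa}
Y.~Deng, J.~Mao, V.~Mirrokni, H.~Zhang, and S.~Zuo. Efficiency of the first-price auction in the autobidding world. In \emph{NeurIPS}, 2024.

\bibitem[Hartline et~al.(2014)]{hht}
J.~Hartline, D.~Hoy, and S.~Taggart. Price of anarchy for auction revenue. In \emph{EC}, 2014.

\bibitem[Kroll et~al.(2026)]{kst}
T.~Kroll, G.~Sch\"afer, and A.~Tsikiridis. Tight liquid welfare guarantees for auctions with budgets. arXiv:2609.39532, 2026.

\bibitem[Liaw et~al.(2022)]{lmp}
C.~Liaw, A.~Mehta, and A.~Perlroth. Efficiency of non-truthful auctions under auto-bidding. arXiv:2207.03630, 2022.

\bibitem[Myerson(1981)]{myerson}
R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem[Nadav and Roughgarden(2010)]{nr}
U.~Nadav and T.~Roughgarden. The limits of smoothness: A primal-dual framework for price of anarchy bounds. In \emph{WINE}, 2010.

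\bibitem[Roughgarden(2015)]{rough}
T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), 2015.

\bibitem[Syrgkanis and Tardos(2013)]{st}
V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013.

\end{thebibliography}

\end{document}
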